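# A short proof of exact finite-sample coverage in incomplete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Li and Henry [2026], which states that their optimal-transport confidence region has valid and exact coverage at every sample size. The proof works with the rejection event instead of maximizing the test statistic. The worst-case statistic exceeds a threshold exactly when some predicted outcome leads to rejection, and both halves of the theorem follow from this identity. The argument uses no approximate maximizers, no perturbation of the nominal level and no theory of analytic sets. It also shows that worst-case coverage is attained, and that strict monotonicity of the null distribution function is unnecessary. A separate compactness argument shortens the proofs of the two accompanying consistency theorems.

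*Keywords*: Incomplete models, finite-sample inference, least favorable selection, optimal transport.

*JEL codes*: C12, C15, C57

## Introduction

In this paper, we revisit finite-sample inference in the structural models of Jovanovic [1989]. Such a model predicts a set of outcomes for each value of the covariates and latent variables, and is silent on which of them occurs. Li and Henry [2026], hereafter LH, test a parameter value by comparing an optimal-transport statistic with a quantile of its worst-case simulated counterpart. Their main result, Theorem 1, says that coverage is at least nominal however outcomes are selected, and exactly nominal in the worst case.

Their proof, the only one we know of, has three parts. A pathwise bound gives validity. Proposition 7.50 of Bertsekas and Shreve [1996] then supplies selections that maximize the statistic up to an error $\epsilon$. That proposition rests on the universal measurability of analytic sets and on the Jankov–von Neumann selection theorem. Finally, the error is absorbed by perturbing the nominal level and passing to the limit, under the condition that the null distribution function is continuous and increasing near the critical value.

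We observe that a least favorable selection need not come close to maximizing the statistic. It only has to cause a rejection whenever a rejection is possible. We therefore take any null data-generating process and change its outcomes on that one event. This gives an exact formula for worst-case coverage, with no error to absorb. All questions of measurability, including that of the worst-case statistic itself, reduce to one short lemma, which we prove from countable additivity and completeness of the metric.

Several ingredients are borrowed. The validity half is LH's argument written in terms of events, and descends from the Monte Carlo tests of Dwass [1957] and Barnard [1963]. Selecting inside a target set whenever possible is the usual way to attain the upper probability of Dempster [1967]; see Castaldo and Marinacci [2001] and Miranda et al. [2010] on selections and upper probabilities. The statement of our Lemma 1 is not new: it is an almost-everywhere form of the selection theorem of von Neumann [1949]. Its proof merges the measurable-envelope argument of Szpilrajn-Marczewski (see Kechris [1995, Section 29]) with the first-index rule of Kuratowski and Ryll-Nardzewski [1965]. Bass [2010] and Theodorakopoulos [2023] give other streamlined treatments of projection and section theorems.

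We also reprove LH's Theorems 2 and 3, on consistency and maximal consistency, without their assumption that the discrepancy is bounded and continuous. One lemma about nonrandom samples replaces their uniform approximation estimates. The use of de Finetti's theorem in Theorem 3 is theirs. The proof of the main theorem does not depend on this part.

#### Notation and preliminaries

The spaces $\mathcal Y,\mathcal X,\mathcal U$ are Polish. Bold letters denote $n$-tuples, as in $\mathbf y=(y_1,\dots,y_n)$. The polytope $\Pi_n$ consists of the nonnegative $n\times n$ matrices whose rows and columns each sum to $1/n$. The $1-\alpha$ quantile of a distribution function $F$ is $\inf\{c\in\mathbb R:F(c)\ge1-\alpha\}$. We set $\inf\varnothing=\infty$, $\sup\varnothing=-\infty$ and $0\cdot\infty=0$. Weak convergence is written $\Rightarrow$.

#### Overview

Section 1 recalls the model. Section 2 describes the test and states the results. Appendix A contains the proofs, beginning with the complete proof of the main theorem. Appendix B contains two lemmas used only for consistency, and Appendix C treats conditioning on covariates.

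## 1. Theoretical framework

We fix a parameter value $\theta$ and a level $\alpha\in(0,1)$, and mostly omit $\theta$ from the notation. The model consists of a set $\Gamma\subseteq\mathcal Y\times\mathcal X\times\mathcal U$ and a known law $Q_U$ for the latent variable.

**Definition 1** (Structural model). A law $P$ on $\mathcal Y^n\times\mathcal X^n$ belongs to $\mathcal P_\theta^{(n)}$ if there is a random triple $(\mathbf Y,\mathbf X,\mathbf U)$ such that:

1. $(\mathbf Y,\mathbf X)\sim P$;
2. $(Y_i,X_i,U_i)\in\Gamma$ almost surely, for all $i\le n$;
3. $\mathbf U\sim Q_U^{\otimes n}$, independently of $\mathbf X$.

We call such a triple a *null triple*. Let $\mathcal P_\theta^{(n)}(R)$ be the set of laws in $\mathcal P_\theta^{(n)}$ under which $\mathbf X\sim R$, and call the covariate law $R$ *admissible* if this set is nonempty. Write $\mathcal P_\theta:=\mathcal P_\theta^{(1)}$.

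## 2. Finite-sample inference

### 2.1. Test statistic

**Assumption 1.** The discrepancy $\delta:(\mathcal U\times\mathcal X)\times(\mathcal Y\times\mathcal X)\to[0,\infty]$ is lower semicontinuous, and $\delta((u,x),(y,x'))=0$ if and only if $x=x'$ and $(y,x,u)\in\Gamma$.

Given reference points $\tilde u_1,\dots,\tilde u_n\in\mathcal U$, the test statistic is $T_n=T_n(\mathbf Y,\mathbf X)$, where
$$
T_n(\mathbf y,\mathbf x):=\min_{\pi\in\Pi_n}\sum_{i,j}\pi_{ij}\,\delta((\tilde u_i,x_i),(y_j,x_j)).
$$
The minimum may be taken over the finitely many vertices of $\Pi_n$, so $T_n$ is lower semicontinuous.

As in LH's proof, the reference points are held fixed in Theorem 1. If they are simulated independently of the data, the theorem applies conditionally on them.

### 2.2. Critical values

The worst-case statistic is
$$
\tilde T_n(\mathbf x,\mathbf u):=\sup\{T_n(\mathbf y,\mathbf x):(y_i,x_i,u_i)\in\Gamma\text{ for all }i\le n\}.
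$$
Let $F_R$ be its distribution function under the completion of $R\otimes Q_U^{\otimes n}$. The proof of Theorem 1 shows that $F_R$ is well defined.

When the covariates have law $R$, the critical value $c_{n,1-\alpha}$ is the $1-\alpha$ quantile of $F_R$. The confidence region contains $\theta$ when $T_n\le c_{n,1-\alpha}$. Appendix C covers quantiles computed conditionally on $\mathbf X$.

### 2.3. Valid and exact finite-sample inference

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal P_\theta^{(n)}\neq\varnothing$. For every admissible $R$ and every $c\in\mathbb R$,*
$$
\min_{P\in\mathcal P_\theta^{(n)}(R)}P(T_n\le c)=F_R(c).\tag{2.1}
$$
*Consequently,*
$$
\inf_{P\in\mathcal P_\theta^{(n)}}P(T_n\le c_{n,1-\alpha})\ge1-\alpha.\tag{2.2}
$$
*If, for some admissible $R$, the function $F_R$ is continuous at its $1-\alpha$ quantile, then (2.2) is an equality and the infimum is attained.*

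This contains LH's Theorem 1, which obtains equality when the distribution function is continuous and increasing on a neighborhood of the quantile, and does not assert attainment.

The proof is in Appendix A, and its idea is the following. The event $\{\tilde T_n>c\}$ says that some predicted outcome vector leads to rejection. Outside this event no selection can reject, which gives validity. On this event we select a rejecting outcome vector, which gives exactness.

**Example 1.** Take $n=1$, no covariates, $U$ uniform on $[0,1]$ and $\tilde u_1=0$. Let outcomes be pairs $(a,b)\in[0,1]\times(0,1)$, with $\delta(u,(a,b))=b|u-a|$. The model predicts $a=U$ and leaves $b$ free. Then $T_1=bU$, $\tilde T_1=U$, and the critical value is $c=1-\alpha$.

Since $T_1<\tilde T_1$ almost surely, no selection gives $T_1$ the law of $\tilde T_1$. Yet choosing $b=(1+c/U)/2$ whenever $U>c$ yields coverage exactly $1-\alpha$.

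### 2.4. Consistency

In the rest of this section, the discrepancies do not vary with $n$. Let $\hat P_n$, $\hat P_{X,n}$ and $\hat P_{UX,n}$ be the empirical distributions of $(Y_i,X_i)$, $X_i$ and $(\tilde u_i,X_i)$, respectively.

**Assumption 2.** The function $\delta^0:(\mathcal U\times\mathcal X)^2\to[0,\infty)$ is bounded and continuous, and vanishes on the diagonal.

For an independent sample $\mathbf U'\sim Q_U^{\otimes n}$, set
$$
\tilde T_n^0:=\min_{\pi\in\Pi_n}\sum_{i,j}\pi_{ij}\,\delta^0((\tilde u_i,X_i),(U_j',X_j)).
$$
The parameter-free critical value $c^0_{n,1-\alpha}$ is the $1-\alpha$ quantile of $\tilde T_n^0$ given the covariates and reference points. LH also require $\delta^0$ to dominate $\delta$. This makes the test conservative, and plays no role in consistency.

Let $(P^{(n)})_{n\ge1}$ be a sequence of sample laws, extended to the reference points if these are random. Let $\rho$ denote a metric for weak convergence on each space of laws.

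**Assumption 3.** The set $\mathcal P_\theta$ is nonempty, and:

1. $\lim_{\varepsilon\downarrow0}\limsup_nP^{(n)}\{\rho(\hat P_n,\mathcal P_\theta)\le\varepsilon\}=0$;
2. for each $\eta>0$, some weakly compact set $\mathcal K$ satisfies $\liminf_nP^{(n)}\{\hat P_n\in\mathcal K\}\ge1-\eta$;
3. $\rho(\hat P_{UX,n},Q_U\otimes\hat P_{X,n})\to0$ in $P^{(n)}$-probability.

These are LH's Assumptions 3 and 5.

**Theorem 2** (Consistency). *Under Assumptions 1–3, $P^{(n)}\{T_n>c^0_{n,1-\alpha}\}\to1$.*

### 2.5. Maximal consistency under exchangeability

A test is a Borel map $\phi_n:\mathcal Y^n\times\mathcal X^n\to[0,1]$. Let $\phi_n^{OT}$ be the probability of $\{T_n>c^0_{n,1-\alpha}\}$ given the data.

**Theorem 3** (Maximal consistency). *Suppose Assumptions 1 and 2 hold. Let $(\tilde u_i)_{i\ge1}$ be either i.i.d. from $Q_U$ and independent of the data, or deterministic with empirical distributions $\hat Q_n\Rightarrow Q_U$. Let the tests $\phi_n$ satisfy $\mathbb E_P\phi_n\le\alpha$ for every $n$ and every exchangeable $P\in\mathcal P_\theta^{(n)}$. If $P^{(n)}$ is the law of the first $n$ terms of an infinite exchangeable sequence and $\mathbb E_{P^{(n)}}\phi_n\to1$, then $\mathbb E_{P^{(n)}}\phi_n^{OT}\to1$.*

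## Discussion

The proof of Theorem 1 uses Assumption 1 only to know that the support restriction is closed and the rejection region is open. Formula (2.1) therefore holds for any lower semicontinuous statistic, and for any closed restriction on the whole sample. The transport structure matters only for power.

The formula also covers distributions with atoms, as arise with discrete outcomes. For a given covariate law, worst-case coverage exceeds the nominal level by exactly $F_R(c_{n,1-\alpha})-(1-\alpha)$ whenever the critical value is finite.

## Appendix A. Proofs of results in the main text

**Proof of Theorem 1.** Fix an admissible $R$ and $c\in\mathbb R$, and let $\mu:=R\otimes Q_U^{\otimes n}$. Define
$$
G:=\{(\mathbf y,\mathbf x,\mathbf u):(y_i,x_i,u_i)\in\Gamma\text{ for all }i\le n\},\qquad O:=G\cap\{T_n>c\}.
$$
The set $G$ is defined by the inequalities $\delta((u_i,x_i),(y_i,x_i))\le0$. By lower semicontinuity, $G$ is closed, hence Polish, and $O$ is open in $G$. With $f(\mathbf y,\mathbf x,\mathbf u):=(\mathbf x,\mathbf u)$, the definition of a supremum gives
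$$
\{\tilde T_n>c\}=f(O).
$$
Lemma 1 below provides a Borel set $B\subseteq f(O)$, equal to $f(O)$ up to a $\mu$-null set, and a Borel map $s:B\to O$ with $f(s(z))=z$. Since $c$ is arbitrary, $\tilde T_n$ is measurable for the completion of $\mu$. Moreover, $\mu(B)=1-F_R(c)$.

Take any null triple with $\mathbf X\sim R$. It lies in $G$ almost surely, and $(\mathbf X,\mathbf U)\sim\mu$. Almost surely, $T_n>c$ implies $(\mathbf X,\mathbf U)\in f(O)$. The probability that $T_n>c$ is therefore at most $\mu(B)$.

Now replace this triple by $s(\mathbf X,\mathbf U)$ on the event $\{(\mathbf X,\mathbf U)\in B\}$. The new triple still lies in $G$ and has the same $(\mathbf X,\mathbf U)$, so it is a null triple with covariate law $R$. It satisfies $T_n>c$ throughout that event, so it attains the bound $\mu(B)$. This proves (2.1).

Finally, $c_{n,1-\alpha}\ge0$, because $\tilde T_n\ge T_n\ge0$ along a null triple. If $c_{n,1-\alpha}=\infty$, coverage is one. Otherwise $F_R(c_{n,1-\alpha})\ge1-\alpha$, with equality when $F_R$ is continuous there. The remaining claims follow from (2.1). ∎

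**Lemma 1.** *Let $f:G\to Z$ be a continuous map between Polish spaces, $O\subseteq G$ an open set, and $\mu$ a Borel probability on $Z$. There are Borel sets $B,N$ with $\mu(N)=0$ and $B\subseteq f(O)\subseteq B\cup N$, and a Borel map $s:B\to O$ with $f(s(z))=z$.*

*Proof.* Fix a complete metric on $G$, and enumerate a countable base $\mathcal V$ of open sets that includes $O$. For $V\in\mathcal V$, let $H_V$ have least measure among the Borel sets $H$ with $f(V)\subseteq H\subseteq\overline{f(V)}$. To obtain one, intersect a minimizing sequence.

For $k\ge1$, let $\mathcal V_k(V)$ consist of the $W\in\mathcal V$ with $\overline W\subseteq V$ and diameter at most $1/k$. These sets cover $V$, so
$$
N_{V,k}:=H_V\setminus\bigcup_{W\in\mathcal V_k(V)}H_W
$$
is disjoint from $f(V)$. By minimality of $H_V$, it is null. Set $N:=\bigcup_{V,k}N_{V,k}$ and $B:=H_O\setminus N$. Then $\mu(N)=0$ and $f(O)\subseteq B\cup N$.

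For $z\in B$, set $V_0:=O$, and let $V_k=V_k(z)$ be the first $W\in\mathcal V_k(V_{k-1})$ with $z\in H_W$. There is one because $z\in H_{V_{k-1}}\setminus N$. Since $z\in\overline{f(V_k)}$, there are points $g_k\in V_k$ with $f(g_k)\to z$. By completeness, the nested sets $\overline{V_k}$, $k\ge1$, shrink to a single point $s(z)\in O$. Then $g_k\to s(z)$, so $f(s(z))=z$. In particular, $B\subseteq f(O)$.

By induction on $k$, each set $\{z\in B:V_k(z)=W\}$ is Borel. Fix a point $a_W$ in each nonempty $W\in\mathcal V$. Then $s$ is the pointwise limit of the Borel maps $z\mapsto a_{V_k(z)}$, so it is Borel. ∎

This completes the proof of the main theorem. The next two proofs use the lemmas of Appendix B.

**Proof of Theorem 2.** Suppose that, for some $\eta>0$, the probability of $\{T_n\le c^0_{n,1-\alpha}\}$ exceeds $3\eta$ for infinitely many $n$. By Assumption 3, we can choose $\varepsilon>0$ and a compact $\mathcal K$ with the following property. For each $k\ge1$ and all large $n$, each of the conditions
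$$
\rho(\hat P_n,\mathcal P_\theta)>\varepsilon,\qquad\hat P_n\in\mathcal K,\qquad\rho(\hat P_{UX,n},Q_U\otimes\hat P_{X,n})\le1/k
$$
fails with probability less than $\eta$.

Hence there are sizes $n_1<n_2<\cdots$ and, for each $k$, a realization of size $n_k$ that satisfies all three conditions and is not rejected. Along a subsequence of these realizations, $\hat P_n\Rightarrow p$ for some $p$ with $\rho(p,\mathcal P_\theta)\ge\varepsilon$. The third condition gives $\hat P_{UX,n}\Rightarrow Q_U\otimes p_X$, where $p_X$ is the covariate marginal of $p$. Lemma 3 then yields $p\in\mathcal P_\theta$, a contradiction. ∎

**Proof of Theorem 3.** We claim that, for every law $p$ on $\mathcal Y\times\mathcal X$ and every $m\ge1$,
$$
(1-\alpha)\limsup_n\mathbb E_{p^{\otimes n}}[1-\phi_n^{OT}]\le\mathbb E_{p^{\otimes m}}[1-\phi_m].\tag{A.1}
$$

If $p\in\mathcal P_\theta$, independent copies of a null triple show that the exchangeable law $p^{\otimes m}$ lies in $\mathcal P_\theta^{(m)}$. The right side is then at least $1-\alpha$.

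If $p\notin\mathcal P_\theta$, let the data be i.i.d. from $p$. The pairs $(\tilde u_i,X_i)$ are independent, with average law $Q_U\otimes p_X$ or $\hat Q_n\otimes p_X$. By Lemma 2, almost surely $\hat P_n\Rightarrow p$ and $\hat P_{UX,n}\Rightarrow Q_U\otimes p_X$. By Lemma 3, the test almost surely rejects for all large $n$, so the left side is zero.

By de Finetti's theorem (Hewitt and Savage [1955]), there is a probability $\Lambda$ on laws $p$ such that $P^{(n)}=\int p^{\otimes n}\,\Lambda(dp)$ for all $n$. Integrate (A.1) and apply Fatou's lemma to obtain
$$
(1-\alpha)\limsup_n\mathbb E_{P^{(n)}}[1-\phi_n^{OT}]\le\mathbb E_{P^{(m)}}[1-\phi_m].
$$
The right side tends to zero as $m\to\infty$. ∎

## Appendix B. Additional lemmas required for the consistency proofs

We use four textbook facts about laws on a Polish space (see Billingsley [1999]):

- Weak convergence can be checked on a countable family of bounded continuous functions.
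- A convergent sequence is tight, and a tight sequence has a convergent subsequence (Prokhorov).
- If $r_n\Rightarrow r$, there are random elements with these laws that converge almost surely (Skorokhod).
- If $r_n\Rightarrow r$ and $h\ge0$ is lower semicontinuous, then $\int h\,dr\le\liminf_n\int h\,dr_n$ (portmanteau).

The first lemma is a standard law of large numbers.

**Lemma 2.** *For each $n$ in an infinite set, let $\xi_{n1},\dots,\xi_{nn}$ be independent elements of a Polish space, with average law $r_n\Rightarrow r$. Then their empirical distribution converges weakly to $r$ almost surely.*

*Proof.* Let $h$ be continuous with $|h|\le1$. By the inequality of Hoeffding [1963], the probability that $|n^{-1}\sum_ih(\xi_{ni})-\int h\,dr_n|>t$ is at most $2e^{-nt^2/2}$. Apply the Borel–Cantelli lemma to each $h$ in a countable family that determines weak convergence. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Consider nonrandom samples and reference points, of sizes $n\to\infty$, such that $\hat P_n\Rightarrow p$ and $\hat P_{UX,n}\Rightarrow q:=Q_U\otimes p_X$. If $T_n\le c^0_{n,1-\alpha}$ along this sequence, then $p\in\mathcal P_\theta$.*

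*Proof.* Each matrix in $\Pi_n$ defines a coupling of two $n$-point empirical distributions. Every coupling arises in this way, by splitting mass evenly among tied points. Thus $T_n$ and $\tilde T^0_n$ are minimal expected costs over couplings.

Let $q_n'$ be the empirical distribution of the pairs $(U_j',X_j)$. Their average law is $Q_U\otimes\hat P_{X,n}\Rightarrow q$, so $q_n'\Rightarrow q$ almost surely by Lemma 2. Fix such a realization, and apply Skorokhod's theorem to the sequence that alternates between $\hat P_{UX,n}$ and $q_n'$. This gives $V_n\sim\hat P_{UX,n}$ and $V_n'\sim q_n'$ with a common almost sure limit. By bounded convergence,
$$
\tilde T_n^0\le\mathbb E\,\delta^0(V_n,V_n')\to0.
$$
So $\tilde T^0_n\to0$ almost surely. Hence $c^0_{n,1-\alpha}\to0$, and therefore $T_n\to0$.

Let $\gamma_n$ be a coupling of $\hat P_{UX,n}$ and $\hat P_n$ with $\int\delta\,d\gamma_n=T_n$. The marginals are tight, so a subsequence converges to a coupling $\gamma$ of $q$ and $p$. By the portmanteau theorem, $\int\delta\,d\gamma=0$. For $((U,X),(Y,X'))\sim\gamma$, Assumption 1 gives $X=X'$ and $(Y,X,U)\in\Gamma$ almost surely. Since $(U,X)\sim Q_U\otimes p_X$, this is a null triple for $p$. ∎

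## Appendix C. Conditional size control

Write $F_{\mathbf x}$ and $c(\mathbf x)$ for the distribution function and critical value when $R$ is the point mass at $\mathbf x$.

Take a null triple with covariate law $R$. For $R$-almost every $\mathbf x$, its regular conditional law given $\mathbf X=\mathbf x$ is carried by $G$ and has latent marginal $Q_U^{\otimes n}$. It is thus the law of a null triple with covariates fixed at $\mathbf x$. By (2.1),
$$
P(T_n\le c(\mathbf x)\mid\mathbf X=\mathbf x)\ge1-\alpha,
$$
and some conditional null law attains equality if $F_{\mathbf x}$ is continuous at $c(\mathbf x)$. This gives LH's Theorem 4. Since $\mathbf x$ is fixed, the discrepancy may depend on it.

For a fixed discrepancy, $\tilde T_n$ agrees almost everywhere with a Borel function. By Fubini's theorem, so does $c(\cdot)$. Integrating the last display gives (2.2) with $c(\mathbf X)$ as critical value. Equality is attained under any admissible point mass at an $\mathbf x$ for which $F_{\mathbf x}$ is continuous at $c(\mathbf x)$.
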